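\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}
\def\A{\mathbb A}\def\F{\mathbb F}\def\G{\mathbb G}\def\H{\mathbb H}
\def\Ac{\mathcal A}\def\Gc{\mathcal G}\def\Kc{\mathcal K}
\def\d{\mathrm d}\def\one{\mathbf 1}\def\m{\mathfrak m}
\def\bmin{\beta^{\rm min}}\def\bmax{\beta^{\rm max}}\def\bb{\overline\beta}
\def\avg{\mathop{\rm avg}\nolimits_j}
\def\Var{\mathop{\rm Var}}\def\per{\mathop{\rm per}}

\title{Incentives, anonymity, and testing:\\ from the Bills of Mortality to the value of a test}
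\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a government must know about individuals in order to give them incentives during an epidemic. In a stochastic SIS or SIR model, $N$ non-cooperative individuals choose bounded contact rates, which govern their own risk of infection. The government sees all health histories in continuous time, but without the names. It also collects $n$ bits of nominative data, for instance by adaptive testing. Our main result is that, in the SIR model and for arbitrary feedback strategies, the chi-square divergences that individual deviations of bounded relative size create in these data sum to $O(n+\log N)$. Slightly weaker bounds hold for SIS, finite-state and Brownian models. Hence, if contact rates are bounded away from zero, taxes are bounded and $n=o(N)$, every equilibrium is on average an approximate equilibrium of the game without taxes. In the SIR case, with quadratic distancing costs and no private cost of infection, the government then gains at most $O((n+\log N)/N)$ per capita over \emph{laissez-faire}. The order $n/N$ is attained when the damage is linear and both it and the permitted fines are large. If complete isolation is instead possible and the usual contact rate is the maximal one, the value converges, for $n=o(N)$ and large enough permitted fines, to that of an explicit problem of intermittent total lockdowns. The proof of the main bound rests on an inequality for permanents.
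\end{abstract}

\section{Introduction}

During the plague of 1665, the authorities of London had two sources of information. The weekly Bills of Mortality counted the dead, parish by parish, and named no one. Examiners and watchmen, whose work is described by Defoe \cite{defoe}, went from door to door and knew which house to shut up. The first source was cheap and covered the whole city. The second was costly, intrusive and widely resented. Governments still face this choice, which raises three questions.
\begin{enumerate}
\item[$(1)$] How much do anonymous data reveal about the behaviour of each individual?
\item[$(2)$] Can a tax indexed on such data make selfish individuals reduce their contacts?
\item[$(3)$] How many tests are needed, and what is a test worth as an incentive device?
\end{enumerate}

\textbf{Incentives in an epidemic.} Hubert, Mastrolia, Possama\"i and Warin \cite{hmpw} model lockdown policy as a principal--agent problem. Their government indexes a tax on the aggregate numbers of susceptible and infected, and so needs no personal data. Their numerical results show that this tax contains the epidemic. However, the population is a single agent in their model, and they note that actual fines are paid by particular individuals. Non-cooperative populations are considered by \'Elie, Hubert and Turinici \cite{eht} without a principal. They are considered with a principal by \'Elie, Mastrolia and Possama\"i \cite{emp}, Carmona and Wang \cite{cw}, and Aurell, Carmona, Dayan{\i}kl{\i} and Lauri\`ere \cite{acdl}. In these three works, each payment may depend on the trajectory of its recipient. We consider the remaining case, in which individuals are selfish and the data are anonymous, or nearly so.

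\medskip
\textbf{On free-riding in large populations.} Moral hazard in teams goes back to Holmstr\"om \cite{holm}. Fudenberg, Levine and Pesendorfer \cite{flp} and Al-Najjar and Smorodinsky \cite{as} show that few noisy players can influence a \emph{given} random variable. This does not settle the matter when taxes are personalised, since each individual then faces a different random variable. Pai, Roth and Ullman \cite{pru} treat repeated games whose signal is differentially private. Closest to us, Sugaya and Wolitzky \cite{sw} bound incentives in repeated games by the per-capita channel capacity of the signal. The term $n$ in our bounds is the counterpart of theirs. Counting bits says nothing, however, about $N$ anonymised histories observed in continuous time, whose entropy is infinite. The government could also try to recover names from these histories, by assigning each person a recognisable schedule and adapting the schedules to what it sees.

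Unordered samples are studied in the shuffle model of privacy, see Feldman, McMillan and Talwar \cite{fmt}, and as permutation mixtures by Han and Niles-Weed \cite{hnw} and Liang and Han \cite{lh}. In particular, \cite[Theorem 1.6]{hnw} bounds the effect of changing one of $N$ independent observations, with no logarithmic loss, for a family of laws of finite chi-square diameter. In our problem the observations are not independent, since everyone reacts to the epidemic and to the tests. Their laws need not be equivalent either, since contact rates may vanish.

\medskip
\textbf{Approach and technical results.} Our main contribution, Theorem \ref{thm:main}, covers this interactive setting. In the SIR model, the whole anonymised record adds at most $O(\log N)$ to the bound given by the tests alone, whatever the strategies. The likelihood of an unordered sample is a permanent, as in \cite{hnw}. We bound it for every outcome, by an inequality of Br\`egman's type \cite{bregman,hl}. The bound is, up to a power of $N$, the likelihood of a population in which everybody follows the same mixed strategy. We then make it uniform over deviations by a mixture argument, in the spirit of universal coding \cite{shtarkov}. Since these two steps are pathwise, they are not affected by feedback.

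\medskip
\textbf{Policy-related implications.} When contacts cannot be brought to zero and fines are bounded, changing the behaviour of a positive fraction of the population by taxes requires a number of nominative bits proportional to its size (Corollary \ref{cor:neutral}). For the SIR model with the costs of \cite{hmpw}, Theorem \ref{thm:value} quantifies this: the per-capita value of the data is $O((n+\log N)/N)$, and the order $n/N$ cannot be improved in general. Prohibitions are the exception, because a single infection proves that a total lockdown was broken. Theorem \ref{thm:ban} shows that, in the configuration simulated in \cite{hmpw}, they are all that the government can use. These results do not contradict \cite{hmpw}. They show that the effectiveness of an aggregate tax depends on the population acting as one.

\medskip
{\small\textbf{Notations.} We fix $T>0$ and $N\ge2$. We write $\avg$ for $N^{-1}\sum_{j=1}^N$, and $\per a$ for the permanent of a square matrix $a$. Time integrals without bounds are over $[0,T]$. Constants $C$ may change from line to line, but never depend on $N$, $n$, the policy or the strategies. Throughout,
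\[
\eta:=\frac{n+\log N}{N}.
\]}

\section{Informal pandemic model and main results}

The construction of the model and all proofs are postponed to Section \ref{sec:rig}.

\subsection{Controlled stochastic SIS/SIR dynamics}

Individual $j\in\{1,\dots,N\}$ has a state $X^j_t\in\{\mathsf S,\mathsf I,\mathsf R\}$, where $\mathsf R$ gathers the immune and the dead. The initial states are i.i.d., equal to $\mathsf S$ with probability $s_0>0$ and to $\mathsf I$ with probability $i_0>0$. The proportions of susceptible and infected are $S_t$ and $I_t$. Individual $j$ chooses a contact rate $\beta^j_t\in B:=[\bmin,\bmax]$, where $0\le\bmin<\bmax$. His transition rates are
\[
\mathsf S\to\mathsf I:\ \beta^j_tI_{t-},\qquad \mathsf I\to\mathsf S:\ \nu,\qquad \mathsf I\to\mathsf R:\ \rho .
\]
The SIR model corresponds to $\nu=0$, and the SIS model to $\rho=0$.

\medskip
\textbf{Anonymous data.} The government has a random seed, which serves for lotteries and private recommendations. At time $t$ it also knows the \emph{unordered} collection of the $N$ histories $X^j_{\cdot\wedge t}$. Together these generate a filtration $\A=(\Ac_t)$, to which $(S,I)$ is adapted. The filtration generated by the seed and the labelled histories is $\F$.

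\medskip
\textbf{Testing policy.} The government may ask $n$ binary questions about the labelled histories, choosing their dates and contents adaptively. Individual tests, pooled tests and answers to questionnaires are examples. Formally, it has a filtration $\G=(\Gc_t)$ such that
\begin{equation}\label{eq:info}
\A\subset\G\subset\F,\qquad \Gc_t\subset\Ac_t\vee\sigma(W),\quad t\in[0,T],
\end{equation}
for some random variable $W$ with at most $2^n$ values, which represents the list of answers. It discloses a subfiltration $\H^j\subset\G$ to individual $j$, who also knows his own history, with filtration $\F^j$. A \emph{strategy} for $j$ is a $B$-valued, $\H^j\vee\F^j$-predictable process. Strategies need not be symmetric or Markovian.

\subsection{The Stackelberg equilibrium}

Individual $j$ pays at time $T$ a $\Gc_T$-measurable tax $\chi^j$, which gives him the utility $\xi^j:=U(-\chi^j)$. Given a profile $\beta=(\beta^1,\dots,\beta^N)$, with law $\P$ and expectation $\E$, his criterion is
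\[
J^j:=\E\big[\Phi^j(\beta^j)+\xi^j\big].
\]
Here $\Phi^j(\beta^j)$ is any bounded measurable function of his contact path and of the health histories. It may for instance include a cost of being ill. A profile is an \emph{equilibrium} if nobody can increase his criterion by a unilateral deviation.

For the government's problem only, we specialise to costs of the form used in \cite[Section 2.2]{hmpw}. The cost of distancing is borne by the susceptible, as the others have no decision to make.

\begin{assumption}\label{ass}
We have $\nu=0$ and
\[
\Phi^j(\beta^j)=-\int\Big(\one_{\{X^j_t=\mathsf S\}}u_\beta(t,\beta^j_t)+u_{\rm I}(I_t)\Big)\d t,\qquad u_\beta(t,b):=\frac{\psi(t)}2(\bb-b)^2,
\]
where $\psi$ is continuous and positive, and $\bmin<\bb\le\bmax$. The function $u_{\rm I}$ and the government's damage function $c$ are Lipschitz on $[0,1]$. The utility $U$ is a $C^2$ bijection of $\R$ with $U'>0$ and $U''<0$. Taxes are limited by $|\xi^j|\le M$, for a fixed $M$.
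\end{assumption}

We write $g:=U^{(-1)}$, so that $\chi^j=-g(\xi^j)$. Given a reservation utility $\underline v$, the government's value is
\[
V_N(n):=\sup\ \E\bigg[\avg\chi^j-\int c(I_t)\d t\bigg].
\]
The supremum runs over the testing policies \eqref{eq:info}, the disclosure policies, the taxes, and the resulting equilibria such that $J^j\ge\underline v$ for all $j$. The government thus selects its favourite equilibrium.

In the \emph{laissez-faire} benchmark, with expectation $\E^{\rm lf}$, everybody uses the usual rate $\bb$ and a lump sum ensures participation. Its value is
\[
V_N^{\rm lf}:=-g\bigg(\underline v+\E^{\rm lf}\int u_{\rm I}(I_t)\d t\bigg)-\E^{\rm lf}\int c(I_t)\d t .
\]

\subsection{Main results and comparison}

\subsubsection{What the government can detect}

Fix a profile $\beta$. A strategy $\tilde\beta^j$ is a \emph{deviation of relative size at most $h$} if $|\tilde\beta^j-\beta^j|\le h\beta^j$. When $\bmin>0$, every deviation has relative size at most $\bmax/\bmin$.

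Let $\tilde\P^j$ be the law when $j$ alone uses such a deviation, with expectation $\tilde\E^j$ and density $L^j:=\d\tilde\P^j/\d\P$. The chi-square divergence that the deviation creates in the government's data is
\[
D_j:=\E\Big[\big(\E[L^j|\Gc_T]-1\big)^2\Big].
\]

\begin{theorem}\label{thm:main}
Let $0<h\le\bar h$. Consider any testing policy \eqref{eq:info}, any profile and, for each $j$, any deviation of relative size at most $h$.
\begin{enumerate}
\item[$(i)$] If $\nu=0$, then $\sum_{j=1}^N D_j\le Ch^2(n+\log N)$.
\item[$(ii)$] For any $\nu\ge0$ and $\theta\in(0,1)$, we have $\avg D_j\le C\eta^\theta$.
\end{enumerate}
The constants depend only on $\bmax T$, on $\bar h$ and, in $(ii)$, on $\theta$.
\end{theorem}

\begin{corollary}\label{cor:neutral}
Let $\beta$ be an equilibrium for bounded utilities $\xi^j$, and set $v:=\avg\Var(\xi^j)$. Let $\theta\in(0,1)$, or $\theta=1$ if $\nu=0$. For all deviations of relative size at most $\bar h$,
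\[
\avg\Big(\tilde\E^j[\Phi^j(\tilde\beta^j)]-\E[\Phi^j(\beta^j)]\Big)^+\le C\sqrt{v\,\eta^\theta}.
\]
In particular, if $\bmin>0$, $|\xi^j|\le M$ and $n=o(N)$, the average regret of the profile $\beta$ in the game without taxes, and with the same information, tends to $0$.
\end{corollary}

\subsubsection{The value of a test}

\begin{theorem}\label{thm:value}
Let Assumption \ref{ass} hold, with $\bmin>0$.
\begin{enumerate}
\item[$(i)$] For all $N$ and $n$, we have $V_N(n)\le V_N^{\rm lf}+C(n+\log N)/N$.
\item[$(ii)$] There are $M_0$ and $c_0$, independent of $N$ and $n$, with the following property. If $M\ge M_0$ and $c(i)=c_{\rm g}i$ with $c_{\rm g}\ge c_0$, then $V_N(n)\ge V_N^{\rm lf}+n/N$ for $1\le n\le N$.
\end{enumerate}
\end{theorem}

In case $(ii)$, the gain over \emph{laissez-faire} is thus of exact order $n/N$ for $\log N\le n\le N$. The lower bound uses individual tests only. Pooling, adaptivity and the anonymous record can therefore improve only the constant in this range.

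\subsubsection{When complete isolation is possible}

The simulations of \cite{hmpw} use $\nu=0$, $\bmin=0$ and $\bmax=\bb$. For a measurable $\ell:[0,T]\to[0,1]$, let $(s,i)$ solve
\begin{equation}\label{eq:ode}
\dot s=-\bb(1-\ell)si,\qquad \dot i=\bb(1-\ell)si-\rho i,
\end{equation}
starting from $(s_0,i_0)$, and set
\[
p(\ell):=\int\big(\ell_ts_tu_\beta(t,0)+u_{\rm I}(i_t)\big)\d t,\qquad q(\ell):=\int c(i_t)\d t .
\]
A \emph{schedule} is the indicator $\ell$ of a finite union of intervals, which are the periods of total lockdown. Let $\mathcal C$ be the convex hull of the pairs $(p(\ell),q(\ell))$ over all schedules.

\begin{theorem}\label{thm:ban}
Let Assumption \ref{ass} hold, with $\bmin=0$ and $\bmax=\bb$. There is $M_0$ such that, if $M\ge M_0$ and $n_N=o(N)$, then
\[
\lim_{N\to\infty}V_N(n_N)=V_\infty:=\sup_{(p,q)\in\mathcal C}\big\{-g(\underline v+p)-q\big\}.
\]
This value is approached without any test, using a public lottery and a tax indexed on $(S,I)$.
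\end{theorem}

\begin{remark}
In this limit the quadratic cost of distancing is replaced by its chord. Take $\bb=0.2$, $\psi=1$ and a total removal rate of $0.11$, as in \cite{hmpw}. Bringing the transmission rate down to $0.11$ by moderate distancing would cost $0.00405$ per susceptible and per day. Intermittent lockdown requires $\ell=0.45$ and costs $0.009$.
\end{remark}

\section{Incentive policy under anonymity}\label{sec:rig}

\subsection{The stochastic model}\label{ss:model}

Let $\mathcal X$ be the space of c\`adl\`ag paths in $\{\mathsf S,\mathsf I,\mathsf R\}$. The canonical space is $\Omega:=[0,1]\times\mathcal X^N$, with coordinates $(\Theta,X^1,\dots,X^N)$. Under the reference measure $\P^0$, the seed $\Theta$ is uniform and independent of the $X^j$. These are i.i.d.\ Markov chains, with the initial law and the rates $\nu$ and $\rho$ above, and with infection rate $\bmax$. We set
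\[
\m:=\Big(\Theta,\sum_{j}\delta_{X^j}\Big),
\]
so that $\Ac_T=\sigma(\m)$. Filtrations are not completed.

For an $\F$-predictable hazard $\lambda$ with values in $[0,\bmax]$, define
\begin{equation}\label{eq:lik}
Z^j(\lambda):=\exp\bigg(\int(\bmax-\lambda_t)\one_{\{X^j_t=\mathsf S\}}\d t\bigg)\prod_{t:\,(X^j_{t-},X^j_t)=(\mathsf S,\mathsf I)}\frac{\lambda_t}{\bmax}.
\end{equation}
This likelihood is at most $K:=\mathrm e^{\bmax T}$. By Girsanov's theorem for point processes \cite[Chapter VI]{bremaud}, $\prod_jZ^j(\lambda^j)$ is a probability density, under which individual $j$ has hazard $\lambda^j$ while susceptible. The law $\P$ of a profile is obtained with $\lambda^j_t=\beta^j_tI_{t-}$.

\medskip
\textbf{Kernels.} If $\lambda$ is $\A\vee\F^j$-predictable, then $Z^j(\lambda)=f(X^j,\m)$ for a measurable function $f$. Let $\Kc$ be the set of all functions obtained in this way. It contains the constant $1$, which corresponds to $\lambda=\bmax$.

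Exchanging the coordinates $j$ and $k$ preserves $\P^0$, $\m$ and $\F$. Hence $f(X^k,\m)$ is the likelihood \eqref{eq:lik} of a predictable hazard for individual $k$, and
\begin{equation}\label{eq:norm}
\E^0\bigg[\prod_{k=1}^Nf_k(X^k,\m)\bigg]=1\quad\text{for all }f_1,\dots,f_N\in\Kc .
\end{equation}
This identity replaces independence in what follows.

Finally, by \eqref{eq:info} and a monotone class argument, every strategy of $j$ can be written $\sum_w\one_{\{W=w\}}\beta^{j,w}$, where each $\beta^{j,w}$ is $B$-valued and $\A\vee\F^j$-predictable. Consequently
\[
\frac{\d\P}{\d\P^0}=\prod_jf_j^W(X^j,\m),\qquad\text{with }f^w_j\in\Kc .
\]

\subsection{An inequality for anonymised samples}

We start with a variant, with cruder constants, of the bound of Huber and Law \cite{hl}. We include the short proof.

\begin{lemma}\label{lem:per}
Let $H(r):=1+r+2\log(1+r)$. If the $N\times N$ matrix $a$ has entries in $[0,1]$ and column sums $r_1,\dots,r_N$, then $\per a\le\mathrm e^{-N}\prod_kH(r_k)$.
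\end{lemma}

\begin{proof}
On $[0,1]$ we have $\mathrm e^y\le1+y+y^2$ and $y\le2\log(1+y)$. Thus, for $r\ge0$ and $x\in[0,1]$,
\begin{equation}\label{eq:H}
H(r)\mathrm e^{x/H(r)}\le H(r)+x+\frac{x}{1+r}\le H(r+x).
\end{equation}
We argue by induction on $N$, the case $N=0$ being trivial. Set $H_k:=H(r_k-a_{1k})$. We expand along the first row, and use $y\le\mathrm e^{y-1}$ and then \eqref{eq:H}:
\[
\per a\le\mathrm e^{-(N-1)}\bigg(\sum_k\frac{a_{1k}}{H_k}\bigg)\prod_kH_k\le\mathrm e^{-N}\prod_kH_k\mathrm e^{a_{1k}/H_k}\le\mathrm e^{-N}\prod_kH(r_k).\qedhere
\]
\end{proof}

The next result is the core of the paper. It does not use the nature of the space $\mathcal X$.

\begin{proposition}\label{prop:core}
Let $\P^0$ be invariant under permutations of $X^1,\dots,X^N$. Let $\Kc$ be a family of non-negative functions which contains $1$ and satisfies \eqref{eq:norm}. Let $W$ take at most $2^n$ values, and let $K\ge1$ and $R>0$. For every $j$ and $w$, let $f^w_j,\tilde f^w_j\in\Kc$ satisfy, at the point $(X^j,\m)$ and $\P^0$-a.s.,
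\[
f^w_j\le K,\qquad|\tilde f^w_j-f^w_j|\le Rf^w_j .
\]
Assume that $\d\P:=\prod_jf^W_j(X^j,\m)\,\d\P^0$ is a probability measure, and set $L^j:=(\tilde f^W_j/f^W_j)(X^j,\m)$. Then, for every $\sigma$-field $\Gc\subset\sigma(\m,W)$,
\[
\sum_{j=1}^N\E\Big[\E[L^j-1|\Gc]^2\Big]\le20R^2\big(n\log2+\Lambda\big),\qquad\Lambda:=4K\big(1+\log(1+N)\big).
\]
\end{proposition}

\begin{proof}
In the first three steps $w$ is fixed and omitted. Set $f_{jk}:=f_j(X^k,\m)$ and $d_{jk}:=(\tilde f_j-f_j)(X^k,\m)/R$. By exchangeability, $|d_{jk}|\le f_{jk}\le K$ almost surely. For $\varphi\in[-\frac12,\frac12]^N$, define
\[
a_{jk}(\varphi):=f_{jk}+\varphi_jd_{jk}\in\big[\tfrac12f_{jk},\tfrac32f_{jk}\big],\qquad r_k(\varphi):=\sum_ja_{jk}(\varphi).
\]

\emph{Step 1: the permanent.} Lemma \ref{lem:per}, applied to $a(\varphi)/(2K)$, whose column sums are at most $N$, gives
\begin{equation}\label{eq:step1}
\per a(\varphi)\le\mathrm e^{-N}\prod_k\big(r_k(\varphi)+\Lambda-2K\big).
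\end{equation}

\emph{Step 2: a bound that is uniform in $\varphi$.} Fix the outcome in $\Omega$. Let $\mu_\varphi$ be the product law on $\{-\frac12,\frac12\}^N$ with mean $\varphi$, and let $\tau$ have this law. The relative entropy of $\mu_\varphi$ with respect to the uniform law $\mu_0$ is at most $4|\varphi|^2$, since for each coordinate it is bounded by the chi-square divergence $4\varphi_j^2$.

Put $x:=r_k(\tau)+\Lambda$, whose mean is $\bar x:=r_k(\varphi)+\Lambda$. We have $x\ge\bar x/3$, and
\[
\Var(x)\le\frac14\sum_jd_{jk}^2\le\frac K4\,r_k(0)\le\frac K2\,\bar x .
\]
Using $\log y\ge1-1/y$, we obtain
\[
\E_{\mu_\varphi}\Big[\log\frac x{\bar x}\Big]\ge\E_{\mu_\varphi}\Big[1-\frac{\bar x}x\Big]=-\E_{\mu_\varphi}\bigg[\frac{(x-\bar x)^2}{x\bar x}\bigg]\ge-\frac{3K}{2\bar x}\ge\log\Big(1-\frac{2K}{\bar x}\Big).
\]
The Gibbs variational inequality now yields
\[
\log\E_{\mu_0}\bigg[\prod_k\big(r_k(\tau)+\Lambda\big)\bigg]\ge\sum_k\log\big(r_k(\varphi)+\Lambda-2K\big)-4|\varphi|^2 .
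\]
Together with \eqref{eq:step1}, this shows that, simultaneously for all $\varphi$,
\begin{equation}\label{eq:step2}
\mathrm e^{-4|\varphi|^2}\per a(\varphi)\le Y:=\mathrm e^{-N}\,\E_{\mu_0}\bigg[\prod_k\big(r_k(\tau)+\Lambda\big)\bigg].
\end{equation}

\emph{Step 3: integration.} For fixed $\tau$, we have $r_k(\tau)+\Lambda=G(X^k,\m)$, where
\[
G:=\sum_j\Big(\Big(1-\frac{\tau_j}R\Big)f_j+\frac{\tau_j}R\tilde f_j\Big)+\Lambda .
\]
This is a linear combination of elements of $\Kc$ whose coefficients sum to $N+\Lambda$. Expanding the product and using \eqref{eq:norm}, we get $\E^0[Y]=\mathrm e^{-N}(N+\Lambda)^N$. As $N!\ge(N/\mathrm e)^N$, it follows that $\E^0[Y]\le N!\,\mathrm e^\Lambda$.

Now let $\varphi$ be a measurable function of $\m$. It is invariant under permutations of the coordinates, so that exchangeability and \eqref{eq:step2} give
\begin{equation}\label{eq:step3}
\E^0\bigg[\mathrm e^{-4|\varphi|^2}\prod_ja_{jj}(\varphi)\bigg]=\frac1{N!}\,\E^0\Big[\mathrm e^{-4|\varphi|^2}\per a(\varphi)\Big]\le\mathrm e^\Lambda .
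\end{equation}

\emph{Step 4: the tests.} Set $\sigma_j:=(L^j-1)/R\in[-1,1]$ and $\varphi_j:=\E[\sigma_j|\Gc]/10$. On $\{W=w\}$, the vector $\varphi$ equals a function $\varphi^w$ of $\m$, which we may take with values in $[-\frac12,\frac12]^N$. We split the expectation according to the value of $W$, drop the indicators, and apply \eqref{eq:step3} to each of the at most $2^n$ terms. This gives
\[
\E\bigg[\mathrm e^{-4|\varphi|^2}\prod_j(1+\varphi_j\sigma_j)\bigg]\le2^n\mathrm e^\Lambda .
\]
By Jensen's inequality, and since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$,
\[
\sum_j\E\big[\varphi_j\sigma_j-5\varphi_j^2\big]\le n\log2+\Lambda .
\]
The left-hand side equals $\frac1{20}\sum_j\E\big[\E[\sigma_j|\Gc]^2\big]$, which concludes the proof.
\end{proof}

\subsection{Interaction of the individuals given tax and test policies}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Decompose $\beta^j$ and $\tilde\beta^j$ as in Section \ref{ss:model}. Projecting $\tilde\beta^{j,w}$ on $B\cap[(1-h)\beta^{j,w},(1+h)\beta^{j,w}]$ changes nothing on $\{W=w\}$. We may thus assume that $|\tilde\beta^{j,w}-\beta^{j,w}|\le h\beta^{j,w}$ everywhere.

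\smallskip
$(i)$ When $\nu=0$, each individual is infected at most once. By \eqref{eq:lik}, the kernels satisfy $|\tilde f^w_j-f^w_j|\le Rf^w_j$ with
\begin{equation}\label{eq:R}
R:=(1+h)\mathrm e^{h\bmax T}-1\le Ch .
\end{equation}
Proposition \ref{prop:core} gives the result.

\smallskip
$(ii)$ Let $n_j$ be the number of infections of $j$, and set $Q:=2+\bar h$. Let $L^{j,k}$ be the density associated with the deviation that follows $\tilde\beta^j$ until the $k$-th infection of $j$, and $\beta^j$ afterwards. Proposition \ref{prop:core} applies to these deviations with $R=KQ^k$.

The variables $L^j$ and $L^{j,k}$ coincide on $\{n_j<k\}$, and both lie in $[0,KQ^{n_j}]$. Moreover, $n_j$ is stochastically dominated by a Poisson variable with mean $\bmax T$. Hence, for any $A>1$,
\[
\E\big[(L^j-L^{j,k})^2\big]\le K^2A^{-k}\,\E\big[(AQ^2)^{n_j}\big]\le K^2A^{-k}\mathrm e^{AQ^2\bmax T}.
\]
It follows that $\avg D_j\le CQ^{2k}\eta+C_AA^{-k}$ for every integer $k\ge0$. If $\eta\ge1$, take $k=0$. Otherwise, take
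\[
k:=\bigg\lceil\frac{(1-\theta)\log(1/\eta)}{2\log Q}\bigg\rceil,\qquad A:=Q^{2/(1-\theta)}.
\]
Then $Q^{2k}\eta\le Q^2\eta^\theta$ and $A^{-k}\le\eta\le\eta^\theta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:neutral}]
For any bounded $\Gc_T$-measurable $\zeta^j$, we have $\tilde\E^j[\zeta^j]-\E[\zeta^j]=\mathrm{Cov}(\E[L^j|\Gc_T],\zeta^j)$. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
\avg\big|\tilde\E^j[\zeta^j]-\E[\zeta^j]\big|\le\big(\avg D_j\big)^{1/2}\big(\avg\Var(\zeta^j)\big)^{1/2}.
\end{equation}
At an equilibrium, $\tilde\E^j[\Phi^j(\tilde\beta^j)]-\E[\Phi^j(\beta^j)]\le\E[\xi^j]-\tilde\E^j[\xi^j]$. We conclude with \eqref{eq:cs} and Theorem \ref{thm:main}. For the last claim, choose for each $j$ a nearly optimal deviation in the game without taxes.
\end{proof}

\subsection{Optimal tax and test policies}

From now on Assumption \ref{ass} holds. We write $\one^j_t:=\one_{\{X^j_t=\mathsf S\}}$ and $\zeta^j:=\xi^j-\int u_{\rm I}(I_t)\d t$. The variable $\zeta^j$ is $\Gc_T$-measurable, and
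\[
J^j=\E\bigg[\zeta^j-\int\one^j_tu_\beta(t,\beta^j_t)\d t\bigg].
\]

\subsubsection{Three standard estimates}

\textbf{Law of large numbers.} Let $b$ be a $B$-valued measurable process. Let $(s,i)$ solve $\dot s=-bsi$ and $\dot i=bsi-\rho i$, starting from $(s_0,i_0)$. The martingale parts of $S$ and $I$ have predictable brackets of order $1/N$, and the initial values have variances of the same order. As in Kurtz \cite{kurtz}, the inequalities of Doob and Gr\"onwall give
\begin{equation}\label{eq:lln}
\E\Big[\sup_{t\le T}\big|(S_t,I_t)-(s_t,i_t)\big|^2\Big]\le\frac CN+C\,\E\int\big|\avg\one^j_t(\beta^j_t-b_t)\big|\d t .
\end{equation}
In particular, $\int u_{\rm I}(I_t)\d t$ has variance at most $C/N$ under \emph{laissez-faire}.

\medskip
\textbf{Coupling.} Define the mean effort
\[
e:=\avg\E\int\one^j_t|\beta^j_t-\bb|\d t .
\]
On an extension of the space, couple the epidemic with a \emph{laissez-faire} one that has the same initial states. Two copies of an individual who are in the same state jump together at the smaller of their two rates. Let $m_t$ be the expected fraction of individuals whose two copies differ at time $t$. Matched copies separate only from state $\mathsf S$, at a rate at most $|\beta^j_t-\bb|+\bmax|I_t-I^{\rm lf}_t|$. Thus $m_t\le e+\bmax\int_0^tm_r\d r$, and
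\begin{equation}\label{eq:coupling}
\E|I_t-I^{\rm lf}_t|\le m_t\le Ke .
\end{equation}

\textbf{The view of a susceptible individual.} Let $\E^\circ$ refer to the law under which $j$ starts susceptible and has hazard $0$, the other strategies being unchanged. This law does not depend on $\beta^j$. Since $\nu=0$, comparing the likelihoods \eqref{eq:lik} shows that, for every bounded predictable process $\Psi$,
\begin{equation}\label{eq:phantom}
\E[\one^j_t\Psi_t]=s_0\,\E^\circ[\pi_t\Psi_t],\qquad\pi_t:=\exp\bigg(-\int_0^t\beta^j_rI_r\d r\bigg).
\end{equation}

\subsubsection{Proof of Theorem \ref{thm:value}}

\textbf{Upper bound.} Fix an admissible policy and an equilibrium. Set $v:=\avg\Var(\xi^j)$ and $\bar v:=\avg\Var(\zeta^j)$.

First, let $j$ deviate to the constant rate $\bb$, which costs him nothing. The equilibrium condition, \eqref{eq:cs} and Theorem \ref{thm:main}$(i)$ give
\begin{equation}\label{eq:cost}
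\avg\E\int\one^j_tu_\beta(t,\beta^j_t)\d t\le C\sqrt{\bar v\eta}.
\end{equation}
Next, for $h\in(0,1]$, let $\tilde\beta^j_t$ be the point of $[\beta^j_t-h,\beta^j_t+h]$ closest to $\bb$. This deviation has relative size at most $h/\bmin$, so that $|L^j-1|\le Ch$ by \eqref{eq:R}. The equilibrium condition reads
\[
\E\int\one^j_t\big(u_\beta(t,\beta^j_t)-u_\beta(t,\tilde\beta^j_t)\big)\d t\le\E\big[(1-L^j)\zeta^j\big]+\E\bigg[(L^j-1)\int\one^j_tu_\beta(t,\tilde\beta^j_t)\d t\bigg].
\]
We have $u_\beta(t,\tilde\beta^j_t)\le u_\beta(t,\beta^j_t)$. By \eqref{eq:cs}, Theorem \ref{thm:main}$(i)$ and \eqref{eq:cost}, the average over $j$ of the right-hand side is therefore at most $Ch\sqrt{\bar v\eta}$. Divide by $h$ and let $h\to0$. The integrand on the left converges boundedly to $\one^j_t\psi(t)|\beta^j_t-\bb|$, whence
\[
e\le C\sqrt{\bar v\eta}.
\]
By \eqref{eq:lln} and \eqref{eq:coupling}, the variance of $\int u_{\rm I}(I_t)\d t$ is at most $C(e+1/N)$. Hence $\bar v\le C(v+e+\eta)$, and Young's inequality gives
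\begin{equation}\label{eq:effort}
e\le C\big(\sqrt{v\eta}+\eta\big).
\end{equation}

On $[-M,M]$ we have $g''\ge2\kappa$ for some $\kappa>0$, so that
\[
\avg\E[g(\xi^j)]\ge g\big(\avg\E[\xi^j]\big)+\kappa v .
\]
The participation constraints and \eqref{eq:coupling} imply
\[
\avg\E[\xi^j]\ge\underline v+\E^{\rm lf}\int u_{\rm I}(I_t)\d t-Ce .
\]
The function $g$ is increasing and locally Lipschitz, and $c$ is Lipschitz. The government therefore obtains at most $V_N^{\rm lf}+Ce-\kappa v$. By \eqref{eq:effort} and Young's inequality, this is at most $V_N^{\rm lf}+C\eta$.

\medskip
\textbf{Lower bound: the policy.} The government discloses nothing. At time $T$ it tests whether each of the individuals $1,\dots,n$ is still susceptible, and it sets
\[
\xi^j:=y_j+\int u_{\rm I}(I_t)\d t-F\one_{\{j\le n,\ X^j_T\ne\mathsf S\}} .
\]
We claim that, for $F$ large enough, it is an equilibrium for the tested individuals to use $\bmin$ and for the others to use $\bb$. This is clear for the latter.

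A tested individual learns nothing while he is susceptible, so his strategy reduces to a deterministic function $b$. By \eqref{eq:phantom}, he minimises
\[
\E^\circ\int\pi_tu_\beta(t,b_t)\d t-F\,\E^\circ[\pi_T].
\]
The first term is Lipschitz in $b\in L^1([0,T])$, uniformly in $N$ and $n$. Moving from $\bmin$ to $b$ increases the second term by at least
\[
\frac FK\int(b_t-\bmin)\,\E^\circ[I_t]\,\d t,\qquad\text{where }\ \E^\circ[I_t]\ge\tfrac12i_0\mathrm e^{-\rho T}.
\]
The claim follows, with $F$ independent of $N$, $n$ and $c$.

Choose $y_j$ so that $J^j=\underline v$. Then $y_j=\underline v$ for $j>n$, and all the $\xi^j$ are bounded by a constant $M_0$. Here $e\le Cn/N$. Using \eqref{eq:coupling}, then Taylor's formula and the variance bound that follows \eqref{eq:lln}, we obtain
\begin{equation}\label{eq:revenue}
\avg\E[\chi^j]\ge-g\bigg(\underline v+\E^{\rm lf}\int u_{\rm I}(I_t)\d t\bigg)-C\frac nN ,
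\end{equation}
with $C$ independent of $c$.

\medskip
\textbf{Lower bound: the damage.} We use the graphical construction of the SIR model. Individual $k$ has an exponential infectious period $\Delta_k$, with rate $\rho$. He sends arrows to each $j\ne k$ at the points of a Poisson process of rate $\bb/N$, whose clock starts at his own infection. Arrows sent during the infectious period transmit the disease. This describes \emph{laissez-faire}. The epidemic under our policy is obtained by keeping each arrow to a tested individual with probability $\bmin/\bb$.

Infection times $t_j$ are lengths of shortest paths, so deleting arrows can only increase them. In both epidemics,
\[
N\int I_t\d t=\sum_j\min\big(\Delta_j,(T-t_j)^+\big),
\]
with $t_j=0$ for the initially infected and $t_j=\infty$ for those who are never infected. Each term of this sum thus decreases under the policy.

For a tested individual $j$, consider the following three independent events:
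\begin{itemize}
\item[--] $j$ starts susceptible;
\item[--] no retained arrow is sent to $j$ at a clock time in $[0,T]$;
\item[--] some initially infected $k\ne j$ sends a deleted arrow to $j$ before $\min(\Delta_k,T/2)$.
\end{itemize}
The first two have probabilities $s_0$ and at least $1/K$. The third has a probability bounded below uniformly in $N$, because each $k\ne j$ realises it independently with a probability of order $1/N$. On their intersection, the $j$-th term falls from at least $\min(\Delta_j,T/2)$ to $0$, and $\Delta_j$ is independent of these events. Therefore
\[
\E^{\rm lf}\int I_t\d t-\E\int I_t\d t\ge\kappa'\frac nN
\]
for a constant $\kappa'>0$. With \eqref{eq:revenue}, this gives $V_N(n)\ge V^{\rm lf}_N+(c_{\rm g}\kappa'-C)n/N$. It remains to take $c_0:=(C+1)/\kappa'$. \qed

\subsubsection{Proof of Theorem \ref{thm:ban}}

\textbf{Upper bound.} Take any sequence of admissible policies and equilibria, and fix $\delta>0$. Let $\tilde\beta^j$ be equal to $\bb$ where $\beta^j\ge\delta$, and to $\beta^j$ elsewhere. This deviation has relative size at most $\bb/\delta$. Since $\tilde\beta^j\ge\beta^j$, its density up to time $t$ is at most $1$ on $\{X^j_t=\mathsf S\}$. Its expected distancing cost is thus at most
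\[
\E\int\one^j_t\one_{\{\beta^j_t<\delta\}}u_\beta(t,\beta^j_t)\d t .
\]
The equilibrium condition, \eqref{eq:cs} and Theorem \ref{thm:main}$(i)$ then give
\[
\avg\E\int\one^j_t\one_{\{\beta^j_t\ge\delta\}}u_\beta(t,\beta^j_t)\d t\le C_\delta\sqrt\eta\longrightarrow0 .
\]
Let $\hat\beta^j_t$ be a point of $\{0,\bb\}$ nearest to $\beta^j_t$. As $\delta$ is arbitrary, $\avg\E\int\one^j_t|\beta^j_t-\hat\beta^j_t|\d t\to0$.

Let $\ell_t$ be the fraction of the susceptible for whom $\hat\beta^j_t=0$, with $\ell_t=0$ if there is no susceptible. Apply \eqref{eq:lln} with $b=\bb(1-\ell)$. We find
\[
-\avg\E[\Phi^j(\beta^j)]=\E[p(\ell)]+o(1),\qquad\E\int c(I_t)\d t=\E[q(\ell)]+o(1).
\]
By participation and Jensen's inequality, the government obtains at most
\[
-g\big(\underline v+\E[p(\ell)]\big)-\E[q(\ell)]+o(1).
\]
Schedules are weak-$\ast$ dense among $[0,1]$-valued functions, and $p$ and $q$ are weak-$\ast$ continuous because \eqref{eq:ode} is affine in $\ell$. Hence $\E[(p(\ell),q(\ell))]$ lies in the closure of $\mathcal C$, and $\limsup V_N(n_N)\le V_\infty$.

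\medskip
\textbf{Implementing a schedule.} Fix a schedule $\ell$. Set $\delta:=\frac12i_0\mathrm e^{-\rho T}$ and $\tau:=\inf\{t:I_t<\delta\}$. The government discloses $(S,I)$. It prescribes the rate $b^\star_t:=\bb(1-\ell^\star_t)$, where $\ell^\star_t:=\ell_t\one_{\{t\le\tau\}}$. For every $j$, it sets
\[
\xi^j:=y+\int u_{\rm I}(I_t)\d t-F\one_{\{\text{some infection occurs while }\ell^\star=1\}},\qquad F:=T\|u_\beta\|_\infty+\frac{\bb\|\psi\|_\infty}\delta .
\]
Suppose that everybody but $j$ obeys. Only $j$ can then trigger the fine. By \eqref{eq:phantom}, he minimises
\[
\E^\circ\int\pi_t\big(u_\beta(t,\beta^j_t)+F\ell^\star_t\beta^j_tI_t\big)\d t .
\]
Define, path by path,
\[
z_t:=\int_t^T\exp\bigg(-\int_t^rb^\star_{r'}I_{r'}\d r'\bigg)u_\beta(r,b^\star_r)\d r\ \in\ \big[0,T\|u_\beta\|_\infty\big].
\]
Differentiating $\pi_tz_t$ and using $\ell^\star b^\star=0$, we get
\[
\int\pi_t\big(u_\beta(t,\beta^j_t)+F\ell^\star_t\beta^j_tI_t\big)\d t-z_0=\int\pi_t\Big(u_\beta(t,\beta^j_t)-u_\beta(t,b^\star_t)+(\beta^j_t-b^\star_t)I_t(F\ell^\star_t-z_t)\Big)\d t .
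\]
Where $\ell^\star=0$, the last integrand is non-negative because $\beta^j\le\bb=b^\star$. Where $\ell^\star=1$, it is non-negative for almost every $t$ by the choice of $F$, since $I_t\ge\delta$ and $u_\beta(t,b)-u_\beta(t,0)\ge-\bb\|\psi\|_\infty b$. It vanishes for $\beta^j=b^\star$. Obedience is therefore an equilibrium, and the fine is never paid.

The solution of \eqref{eq:ode} satisfies $i_t\ge2\delta$. Applying \eqref{eq:lln} to the epidemic in which the lockdown is never lifted, we see that $\P[\tau<T]\to0$. Hence $(S,I)$ converges in probability to this solution.

\medskip
\textbf{Lotteries.} Let $(p,q)\in\mathcal C$ be a finite convex combination of pairs associated with schedules $\ell^k$, with trajectories $(s^k,i^k)$, and let $\varepsilon\in(0,1)$. The government draws $k$ publicly at time $0$, according to the weights of the combination. It implements $\ell^k$ with
\[
y:=\underline v+p+\varepsilon-\int u_{\rm I}(i^k_t)\d t .
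\]
The utilities $\xi^j$ are bounded by a constant $M_0$ that does not depend on these choices, and they converge in probability to $\underline v+p+\varepsilon$. By symmetry, all the $J^j$ are equal, and they converge to $\underline v+\varepsilon$. Participation thus holds for large $N$, and
\[
\liminf V_N(n_N)\ge-g(\underline v+p+\varepsilon)-q .
\]
Let $\varepsilon\to0$ and take the supremum over $\mathcal C$. \qed

\section{Extensions and generalisations}

\subsection{Other compartmental models}

Let the state space be any finite set, with i.i.d.\ initial states. Suppose that the transition rates of individual $j$ are $\G\vee\F^j$-predictable, bounded by a common constant, and changed by no other player's strategy. Take as reference measure the one under which every permitted transition occurs at the maximal rate. The likelihoods are again bounded, and they satisfy \eqref{eq:norm}. The proof of Theorem \ref{thm:main}$(ii)$ then applies, with $n_j$ the total number of jumps of $j$, to deviations that change each rate by a bounded relative amount. So does the proof of Corollary \ref{cor:neutral}, for $\theta<1$.

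This covers SEIR and SEIRS models. It also covers a factor $\sqrt{\alpha_t}$ in the transmission rate, chosen by the government as in \cite{hmpw}. It does not cover interactions through the contact rates of the infected, as in \cite{acdl}.

\subsection{Brownian outputs}

The same obstruction is present in contracting models with many agents and drift control, such as \cite{emp}. Let $X^1,\dots,X^N$ now be independent $d$-dimensional Brownian motions under $\P^0$. Define $\A$, $\G$ and the strategies as before, except that $\beta^j$ is now the drift of $X^j$, with $|\beta^j|\le\bmax$. Outputs that solve a symmetric Lipschitz system of equations driven by the $X^j$, from a common starting point, are included, since their unordered paths are $\A$-adapted.

\begin{theorem}\label{thm:bm}
In this model, let $\theta\in(0,1)$. For every profile, all deviations, and all $\Gc_T$-measurable $\xi^j$ with $|\xi^j|\le1$,
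\[
\avg\big|\tilde\E^j[\xi^j]-\E[\xi^j]\big|\le C\eta^{\theta/2},
\]
where $C$ depends only on $\bmax$, $T$ and $\theta$.
\end{theorem}

\begin{proof}
We may assume that $\eta\le1$. Let $\varepsilon:=(1-\theta)/4$, $K:=N^\varepsilon$ and $R:=2\eta^{-\varepsilon}$. Let $Z^j$ and $\tilde Z^j$ be the stochastic exponentials of $\int_0^\cdot\beta^j\cdot\d X^j$ and $\int_0^\cdot\tilde\beta^j\cdot\d X^j$.

We modify the profile by setting $\beta^j$ to $0$ once $Z^j$ reaches $K$. We modify the deviation by following $\tilde\beta^j$ until $Z^j$ reaches $K$ or $\tilde Z^j/Z^j$ reaches $R$, and the modified $\beta^j$ afterwards. We perform the same operations on the components $\beta^{j,w}$ and $\tilde\beta^{j,w}$. The two constructions agree on $\{W=w\}$, by the local property of stochastic integrals.

The kernels are now the stochastic exponentials of bounded $\A\vee\F^j$-predictable drifts, and \eqref{eq:norm} holds by Girsanov's theorem. The modified kernels satisfy the assumptions of Proposition \ref{prop:core} with these values of $K$ and $R$. By \eqref{eq:cs}, the average to be estimated is, for the modified laws, at most
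\[
CR\bigg(\frac{n+K\log N}N\bigg)^{1/2}\le C\eta^{-\varepsilon}\eta^{(1-2\varepsilon)/2}=C\eta^{\theta/2}.
\]
Each modified law agrees with the original one up to the first of the relevant hitting times. Under any law with drifts bounded by $\bmax$, the suprema of $Z^j$ and $\tilde Z^j/Z^j$ have moments of every order $k$, bounded independently of $N$. The total variation distance between each law and its modification is thus at most $C_k(NK^{-k}+R^{-k})$. For $k\ge2/\varepsilon$ this is at most $C\eta$.
\end{proof}

\subsection{Limitations}

The bounds are sharp in their dependence on $n$, in the sense of Theorem \ref{thm:value}$(ii)$, but we do not know whether the term $\log N$ can be replaced by a constant. The constants grow exponentially with $\bmax T$, so the results describe large populations over a fixed horizon and are not calibrated estimates. Theorems \ref{thm:value} and \ref{thm:ban} rely on a fixed bound on taxes. Without it, rare audits combined with very large fines, in the manner of Becker \cite{becker}, become available. These two theorems also assume permanent immunity and no private cost of infection. Beyond that case, Corollary \ref{cor:neutral} still restricts the equilibria, but we have not computed the limit of the government's value.

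\begin{thebibliography}{99}\small
\bibitem{as} N.~Al-Najjar and R.~Smorodinsky. Pivotal players and the characterization of influence. \emph{J. Econom. Theory} 92, 2000.
\bibitem{acdl} A.~Aurell, R.~Carmona, G.~Dayan{\i}kl{\i} and M.~Lauri\`ere. Optimal incentives to mitigate epidemics: a Stackelberg mean field game approach. \emph{SIAM J. Control Optim.} 60, 2022.
\bibitem{becker} G.~Becker. Crime and punishment: an economic approach. \emph{J. Polit. Econ.} 76, 1968.
\bibitem{bregman} L.~Br\`egman. Some properties of nonnegative matrices and their permanents. \emph{Soviet Math. Dokl.} 14, 1973.
\bibitem{bremaud} P.~Br\'emaud. \emph{Point processes and queues: martingale dynamics}. Springer, 1981.
\bibitem{cw} R.~Carmona and P.~Wang. Finite-state contract theory with a principal and a field of agents. \emph{Management Sci.} 67, 2021.
\bibitem{defoe} D.~Defoe. \emph{A journal of the plague year}. London, 1722.
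\bibitem{eht} R.~\'Elie, E.~Hubert and G.~Turinici. Contact rate epidemic control of COVID-19: an equilibrium view. \emph{Math. Model. Nat. Phenom.} 15, 2020.
\bibitem{emp} R.~\'Elie, T.~Mastrolia and D.~Possama\"i. A tale of a principal and many, many agents. \emph{Math. Oper. Res.} 44, 2019.
\bibitem{fmt} V.~Feldman, A.~McMillan and K.~Talwar. Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. \emph{Proc. FOCS}, 2021.
\bibitem{flp} D.~Fudenberg, D.~Levine and W.~Pesendorfer. When are nonanonymous players negligible? \emph{J. Econom. Theory} 79, 1998.
\bibitem{hnw} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, version of September 2024.
\bibitem{holm} B.~Holmstr\"om. Moral hazard in teams. \emph{Bell J. Econ.} 13, 1982.
\bibitem{hl} M.~Huber and J.~Law. Fast approximation of the permanent for very dense problems. \emph{Proc. SODA}, 2008.
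\bibitem{hmpw} E.~Hubert, T.~Mastrolia, D.~Possama\"i and X.~Warin. Incentives, lockdown, and testing: from Thucydides' analysis to the COVID-19 pandemic. \emph{J. Math. Biol.} 84, 2022. arXiv:2009.00484.
\bibitem{kurtz} T.~Kurtz. Solutions of ordinary differential equations as limits of pure jump Markov processes. \emph{J. Appl. Probab.} 7, 1970.
\bibitem{lh} Y.~Liang and Y.~Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, 2025.
\bibitem{pru} M.~Pai, A.~Roth and J.~Ullman. An anti-folk theorem for large repeated games with imperfect monitoring. arXiv:1402.2801, 2014.
\bibitem{shtarkov} Yu.~Shtarkov. Universal sequential coding of single messages. \emph{Problems Inform. Transmission} 23, 1987.
\bibitem{sw} T.~Sugaya and A.~Wolitzky. Repeated games with many players. Working paper, April 2026.
\end{thebibliography}

\end{document}
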